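\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Adaptive Discount Allocation in Social Networks:\\
Ratio $1-1/e-\eps$ for Fixed Discount Menus\\
and $1/2-\eps$ for Arbitrary Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm offers discounts to the users of a social network, one at a time. It pays only for accepted offers, observes the cascade that each of them starts, and must never exceed its budget $B$. How close can it come to the best adaptive policy? Tang and Yuan gave the ratios $1-e^{-(B-d_{\max})/B}$ and $p(1-1/e)/2$, where $d_{\max}$ is the largest discount and $p$ is the probability that the most influential user accepts it. Both can be arbitrarily small on the same instance. We work in their model: independent cascades, known and independent adoption probabilities, and full feedback. For every fixed $\eps>0$ we give two randomized polynomial-time policies. The first has ratio $1-1/e-\eps$ for all budgets and adoption probabilities, provided that the largest discount is at most a constant times the smallest. This covers every fixed menu of discounts, and for each such menu the constant $1-1/e$ is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The second has ratio $1/2-\eps$ with no restriction on the menu.
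\end{abstract}

\section{Introduction}
A discount given to a well-connected customer can sell a product to many people who never receive one. Picture a firm that has printed a few kinds of coupons and set aside a budget for them. It approaches one user, learns whether she accepts, watches the product spread from her, and then decides whom to approach next. A refusal costs nothing, but an acceptance must be honored, even if it leaves too little money for a better customer. In what order should the firm make its offers?

\citet{TY16} formulated this adaptive discount allocation problem. Their greedy policy has ratio $1-e^{-(B-d_{\max})/B}$. This is close to $1-1/e$ when every discount is negligible compared with the budget, and it falls to zero as $d_{\max}$ approaches $B$. Their enhanced greedy policy has ratio $p_{v^*}(d_{\max})(1-1/e)/2$, where $v^*$ is the user with the largest expected cascade. This is always below $0.317$, and it tends to zero when $v^*$ is unlikely to accept. We obtain ratios that depend on neither the budget nor the adoption probabilities. Let $N$ be the input length, and let $R$ be the largest discount divided by the smallest.

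\begin{itemize}
\item A \emph{water-filling policy} attains $1-1/e-\eps$ in time $(N/\eps)^{O(R/\eps)}$ (Theorem~\ref{thm:main}). For fixed $\eps$ this is polynomial whenever $R$ is bounded. For no fixed menu can a polynomial-time policy attain $1-1/e+\eps$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). A small budget does not make exhaustive search possible, because it does not limit the number of rejected offers. We split each offer into partial offers, and show that the loss caused by a rejection is paid for by the chance of an acceptance. The policy then needs to look ahead over acceptances only.
\item An \emph{enhanced rollout policy} attains $1/2-\eps$ for arbitrary menus, in polynomial time for fixed $\eps$ (Theorem~\ref{thm:half}). It chooses between single offers and short greedy runs by simulating a weaker policy of the same kind. We show that a constant number of such layers brings the ratio close to $1/2$.
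\end{itemize}

For the menu $\{1,2\}$ and the budget $2$ of the running example in \citet{TY16}, the guarantee thus rises from at most $0.317$ to $1-1/e-\eps$. Our policies are much slower than the greedy policy, and unlike it they use the adoption probabilities. When $R$ is unbounded, we leave a gap between $1/2$ and $1-1/e$. In that case our bound is the stronger one for $d_{\max}>(1-\ln 2)B$ and small $\eps$, and the greedy bound remains available otherwise. We do not treat the non-adaptive problem.

\section{Related Work}
Two lines of work bear on our problem. The first is influence maximization \citep{KKT03} with uncertain seeds. The closest work is \citet{TY16}, with its conference version \citep{YT17}, and we know of no better published guarantee for their model. \citet{T18} limits the number of offers per user and obtains a constant ratio when cascades are not observed. \citet{GW20} obtain $1-1/e$ with observed cascades, but they charge for failed attempts and enforce the budget only in expectation. In a related model of budgeted contracts without cascades, \citet{FGRT26} obtain $(1-1/e)/4$ against a full-knowledge benchmark for risk-free agents with binary actions and outcomes.

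The second line is submodular and stochastic optimization under a budget. Without randomness, partial enumeration gives $1-1/e$ \citep{S04}, and augmenting the greedy prefixes gives $1/2$ \citep{YZA20}. Both analyses single out an element of the optimal set, whereas here that set depends on feedback. \citet{GK11} introduced adaptive submodularity and applied it to cascades with full feedback. \citet{AFLLR20} give a constant ratio under a hard budget for non-monotone adaptive objectives with known costs. The approximation schemes of \citet{FLX18} cover probing with commitment, but they need a bounded set of internal states, and our state includes the set of influenced users.

We borrow several ideas. Offering discounts in increasing order is the key observation of \citet{TY16}. Water-filling and its weights come from the \textsc{Balance} algorithm for online matching \citep{KP00,MSVV07}. Our plans are a conditional form of the ex ante relaxation used in posted pricing \citep{A14}. Nested simulation follows the sparse sampling method of \citet{KMN02}, and the choice of scale in Theorem~\ref{thm:half} is a standard shifting argument.

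\section{Network Model and Diffusion Process}
The network is a directed graph $G=(V,E)$ with $n$ users. The menu is $\mathcal D=\{d_1,\dots,d_m\}$ with $0<d_1<\dots<d_m$. Rates above the budget are useless, so we assume $d_m\le B$. We put $R=d_m/d_1$.

\begin{itemize}
\item \textbf{Seeding stage:} User $v$ has a hidden threshold $t_v\in\mathcal D\cup\{\infty\}$ and accepts a discount $d$ exactly when $d\ge t_v$. The probabilities $p_v(d)=\Pr[t_v\le d]$ are known. To \emph{probe} the seed-discount pair $h=\pair vj$ is to offer $d_j$ to $v$. We write
\[
\lambda_h=\lambda_{vj}=\Pr[t_v=d_j\mid t_v\ge d_j],
\]
with $\lambda_h=0$ if the condition has probability zero.
\item \textbf{Diffusion stage:} Each edge is live with a known probability. A user who accepts an offer influences everyone she reaches along live edges, herself included. The firm observes all edges that leave these users. All thresholds and edge states are mutually independent.
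\end{itemize}

For $A\subseteq V$, let $Y(v|A)$ be the set that $v$ reaches along live edges in $G[V\setminus A]$. It is empty if $v\in A$. Let $\Delta(v|A)=\E|Y(v|A)|$. Both $Y(v|A)$ and $\Delta(v|A)$ can only shrink as $A$ grows, and $\Delta(v|A)\ge1$ for $v\notin A$.

\section{Problem Formulation}
\subsection{Adaptive Setting}
A policy $\pi$ chooses each probe from its earlier observations, possibly at random. Let $f(\pi)$ be the expected number of users it influences.
\begin{center}
\fbox{\parbox{0.75\textwidth}{\textbf{Adaptive Discount Allocation:} \emph{Maximize} $f(\pi)$\\
\textbf{subject to:} in every run, the accepted discounts sum to at most $B$.}}
\end{center}
We denote an optimal policy by $\pi^*$.

For example, let $\mathcal D=\{1,2\}$ and $B=2$. Users $u_1,u_2,u_3$ start disjoint deterministic cascades of sizes $6,6,10$. Each of $u_1,u_2$ has threshold $1$ or $\infty$ with equal probability, $u_3$ has threshold $2$, and nobody else accepts an offer. The greedy policy tries $u_1$ and $u_2$ first and earns $8.5$. The optimal policy goes directly to $u_3$ and earns $10$. A firm that knew the thresholds would earn $10.5$. Thus free rejections do not make it free to learn the thresholds.

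\begin{lemma}\label{lem:asc}
Some optimal policy never approaches an influenced user, offers each user the rates $d_1,d_2,\dots$ in this order, and chooses its probes as a function of the influenced set, the rejected pairs and the remaining budget.
\end{lemma}
\emph{Proof:} An offer to an influenced user influences nobody new, so a policy can omit it and draw the answer privately from its conditional distribution. An offer of $d_j$ can be replaced by the untried rates up to $d_j$, in increasing order, until one is accepted. This produces the same seeds at no greater cost. The policies that remain are those of a finite Markov decision process on the three listed quantities, which has a deterministic Markov optimum. $\Box$

\medskip
We adopt three conventions. First, $1/\eps$ is an integer and $\eps\le1/4$. We prove ratios with loss $O(\eps)$, and rescaling $\eps$ gives the stated results.

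Second, we assume
\begin{equation}\label{eq:low}
f(\pi^*)\ge\eps/n .
\end{equation}
If $\sum_vp_v(d_m)>\eps$, a single offer proves \eqref{eq:low}. Otherwise, offering $d_m$ to one user after another until someone accepts earns at least $(1-\eps)\sum_vp_v(d_m)\Delta(v|\emptyset)\ge(1-\eps)f(\pi^*)$, and we are done.

Third, each policy has an accuracy parameter $\zeta>0$. At the start it draws $O(n^2\zeta^{-2}(n+\log(1/\eps)))$ independent samples of the edge states. Let $\hat\Delta(v|A)$ be $\zeta/2$ plus the sample mean of $|Y(v|A)|$. This estimate is nonincreasing in $A$. By Hoeffding's inequality and a union bound, with probability at least $1-\eps$,
\begin{equation}\label{eq:est}
\Delta(v|A)\le\hat\Delta(v|A)\le\Delta(v|A)+\zeta\qquad\text{for all $A$ and all $v\notin A$.}
\end{equation}
We fix samples for which \eqref{eq:est} holds, at the cost of a factor $1-\eps$ in the ratio.

\subsection{Relaxed Setting}
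A \emph{state} is $s=(A,O)$, where $A\subseteq V$ and $O$ is a set of \emph{open} pairs whose users lie outside $A$. In the initial state $s_0$, the set $A$ is empty and all pairs are open. We write $(A',O')\preceq(A,O)$ if $A'\supseteq A$ and $O'\subseteq O$. The state $s-h$ results from closing $h$. The random state $s+v$ results from adding $Y(v|A)$ to $A$ and closing the pairs of the added users.

\begin{definition}[Relaxed Problem]
Let $r$ be a nondecreasing $1$-Lipschitz function with $r(0)=0$. In state $s$ with budget $b$, a strategy may stop, move to any strictly smaller state for no reward, or probe any open pair $h=\pair vj$ with $d_j\le b$. With probability $\lambda_h$ the probe succeeds, earns $r(\Delta(v|A))$ and leads to $(s+v,b-d_j)$. Otherwise it leads to $(s-h,b)$. The largest expected reward is $F_r(s,b)$.
\end{definition}

The value $F_r$ is nondecreasing in $s$ and in $b$. A strategy cannot exceed it by using private randomness or by seeing the edges whose tails lie in its current set $A$, since neither affects later transitions. A real policy that probes only the lowest open pair of a user has exactly the transitions above. By Lemma~\ref{lem:asc}, the number $M=F_{\mathrm{id}}(s_0,B)$ therefore satisfies $f(\pi^*)\le M\le n$.

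The next lemma says that a free seed lowers the remaining value by at most the number of users it influences.

\begin{lemma}\label{lem:free}
Fix $r$ and $b$, and write $F(s)=F_r(s,b)$. Let $s=(A,O)$ and $u\notin A$. Then
\begin{enumerate}
\item[(i)] $F(s)\le\Delta(u|A)+\E F(s+u)$;
\item[(ii)] $F(s)\le\lambda_h[\Delta(u|A)+\E F(s+u)]+(1-\lambda_h)F(s-h)$ for each open pair $h$ of $u$;
\item[(iii)] $F(s)\le F(s-h)+\lambda_h\Delta(u|A)$ for each open pair $h$ of $u$;
\item[(iv)] if an adaptive sequence of probes leads from $s$ to $s'$ and adds $g$ users in expectation, then $F(s)\le g+\E F(s')$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Toss in advance, for each open pair, the coin that decides whether its probe succeeds. Let $\sigma$ be an optimal strategy. We claim that for any fixed values of the coins of $u$, the expected reward of $\sigma$ is at most $\Delta(u|A)+\E F(s+u)$.

Expose $Z=Y(u|A)$ and all edges with tails in $Z$. A live path that avoids $A$ cannot leave $Z$. Hence, for every $A'\supseteq A$,
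\[
Y(v|A'\cup Z)=Y(v|A')\setminus Z .
\]
A strategy $\sigma'$ started at $s+u$ can thus imitate $\sigma$, holding the set $A'\cup Z$ whenever $\sigma$ holds $A'$. It copies the free moves and the probes of users outside $Z$. It resolves the probes of users in $Z$ privately, and it uses the exposed edges to trace cascades inside $Z$. It spends no more than $\sigma$, so it earns at most $\E F(s+u)$.

Let the $k$-th success of $\sigma$ occur at user $v_k$, when its set is $A_k$. Since $r$ is $1$-Lipschitz, the expected reward of $\sigma$ exceeds that of $\sigma'$ by at most
\[
\E\sum_k\Delta(v_k|A_k)-\E\sum_k\Delta(v_k|A_k\cup Z)
=\E\sum_k|Y(v_k|A_k)|-\E\sum_k|Y(v_k|A_k)\setminus Z| .
\]
Here we condition on the history of $\sigma$ in the first sum and on that of $\sigma'$ in the second. The sets $Y(v_k|A_k)$ are disjoint, so the difference is at most $\E|Z|=\Delta(u|A)$. This proves the claim, and (i) follows.

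For (ii), condition on the coin of $h$. If it succeeds, use the claim. If it fails, $\sigma$ acts as a strategy started at $s-h$. Part (iii) follows from (ii) and $s+u\preceq s-h$. Part (iv) follows by applying (ii) to each probe. $\Box$

\section{Adaptive Discount Allocation Problem}
\subsection{Greedy Policy}
For large budgets the greedy policy of \citet{TY16} already has the ratio we want. We include a short proof that allows for estimated marginals. While the remaining budget exceeds $d_m$ and a pair is open, the policy probes an open pair $\pair vj$ that maximizes $\hat\Delta(v|A)/d_j$. This is always the lowest open pair of $v$.

\begin{lemma}\label{lem:greedy}
If $d_m\le\eps B$ and $\zeta=\eps$, the greedy policy earns at least $(1-1/e-O(\eps))f(\pi^*)$.
\end{lemma}
\emph{Proof:} Let $F(s)=F_{\mathrm{id}}(s,B)$, $\alpha=(1+\eps)^{-2}$ and $\varphi(b)=1-e^{-\alpha(b-d_m)/B}$. We show by induction on the number of open pairs that the policy earns at least $\varphi(b)F(s)$ from $(s,b)$. This is clear when it stops. Otherwise let it probe $h=\pair vj$, and write $\Delta=\Delta(v|A)$. By the greedy choice and \eqref{eq:est}, $F(s)\le(1+\eps)B\Delta/d_j$. Since $e^y-1\le(1+\eps)y$ for $0\le y\le\eps$,
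\[
\big(\varphi(b)-\varphi(b-d_j)\big)\E F(s+v)\le(1-\varphi(b))\big(e^{\alpha d_j/B}-1\big)F(s)\le(1-\varphi(b))\Delta .
\]
By induction, a success therefore earns at least $\Delta+\varphi(b-d_j)\E F(s+v)\ge\varphi(b)[\Delta+\E F(s+v)]$, and a failure earns at least $\varphi(b)F(s-h)$. Lemma~\ref{lem:free}(ii) completes the induction. Finally, $\varphi(B)\ge1-1/e-O(\eps)$. $\Box$

\subsection{Rollout Rounds}
Both new policies proceed in \emph{rounds}. A round is a loop of at most $\ell$ iterations. In configuration $z$ the policy has at most $q$ options. Option $o$ has a \emph{score} $J_z(o)$, a \emph{bonus} $\beta_z(o)\ge0$ and a probability $\eta_z(o)$. If $o$ is chosen, then with probability $\eta_z(o)$ the round ends, and in that case the expected gain from this step on is $J_z(o)+\beta_z(o)$. Otherwise nothing is gained and the configuration becomes $z_o$. Stopping is always an option, with score $0$, bonus $0$ and probability $1$.

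Each score will be the mean of a random variable in $[0,n]$ that can be sampled by simulation. In each iteration the policy averages $\lceil qn^2/\zeta^2\rceil$ fresh samples per option and chooses the highest average. We call this \emph{choosing by rollout}.

\begin{lemma}\label{lem:round}
Suppose that a function $\Phi$ satisfies, in every configuration $z$ of a round,
\begin{enumerate}
\item[(R1)] $\Phi(z)\le\max_oJ_z(o)$;
\item[(R2)] $\Phi(z)\le\Phi(z_o)+\eta_z(o)\beta_z(o)$ for each option $o$ with $\eta_z(o)<1$.
\end{enumerate}
Then the expected gain from configuration $z$ is at least $\Phi(z)-\ell\zeta$.
\end{lemma}
\emph{Proof:} Each average has variance at most $\zeta^2/(4q)$, so the largest absolute error has expectation at most $\zeta/2$. The score of the chosen option thus falls short of the best score by an amount $D\ge0$ with $\E D\le\zeta$. We use induction on the number $\ell$ of remaining iterations. Given the chosen option, the expected gain is at least
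\[
\eta\big(\Phi(z)-D+\beta\big)+(1-\eta)\big(\Phi(z)-\eta\beta-(\ell-1)\zeta\big)\ge\Phi(z)-D-(\ell-1)\zeta .
\]
Taking the expectation over the choice proves the lemma. $\Box$

\subsection{Water-Filling Policy}
\subsubsection{Policy Description}
Let $L=1/\eps$. We divide every offer into $L$ parts. For each user $v$ the policy keeps integer counters
\[
L\ge x_{v1}\ge x_{v2}\ge\dots\ge x_{vm}\ge0 ,
\]
all initially zero. A \emph{partial offer} at $\pair vj$ raises $x_{vj}$ by one, and it is allowed only if these inequalities still hold afterwards.

\begin{lemma}\label{lem:partial}
Partial offers can be carried out through real offers with the following effect. Given the outcomes of all earlier partial offers, none of them accepted by $v$, a partial offer at $\pair vj$ is accepted with probability
\[
\frac{\lambda_{vj}}{L-\lambda_{vj}x_{vj}}\ge\frac{\lambda_{vj}}L ,
\]
where $x_{vj}$ is the counter before the raise. The discount paid is at most $d_j$.
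\end{lemma}
\emph{Proof:} We drop the index $v$ and put
\[
y_i=x_i/L,\qquad \mu_i=(1-y_i)\prod_{k>i}(1-\lambda_ky_k).
\]
As the counters are ordered, $\mu_1\le\dots\le\mu_m$. Initially all $\mu_i$ equal $1$. Draw once a private number $\xi$, uniform on $(0,1)$ and used for nothing else. After each raise, offer to $v$, in increasing order and until she accepts, the untried rates $d_i$ with $\mu_i<\xi$. Raising $x_j$ increases no $\mu_i$ and leaves $\mu_i$ unchanged for $i>j$. So it triggers no offer above $d_j$.

The user has accepted nothing so far exactly when $t_v=\infty$, or $t_v=d_i$ and $\xi\le\mu_i$ for some $i$. Let $P_i=\prod_{k<i}(1-\lambda_k)\prod_{k\ge i}(1-\lambda_ky_k)$. Then $P_{m+1}=\Pr[t_v=\infty]$ and $P_i-P_{i+1}=\Pr[t_v=d_i]\,\mu_i$. Hence this event has probability $P_1=\prod_k(1-\lambda_ky_k)$. The event shrinks with every raise, and it is all that the earlier outcomes reveal about $(t_v,\xi)$. The conditional probability of acceptance is therefore
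\[
1-\frac{1-\lambda_j(x_j+1)/L}{1-\lambda_jx_j/L}=\frac{\lambda_j}{L-\lambda_jx_j}.\qquad\Box
\]

A pair becomes less attractive as its counter grows. We use the weights $w(k)=1-(1+1/L)^{k-L}$ for $0\le k\le L$. They satisfy
\begin{equation}\label{eq:w}
w(L)=0,\qquad w(0)\ge1-1/e-\eps,\qquad w(k)-w(k+1)=\frac{1-w(k)}L .
\end{equation}

The policy (Algorithm~\ref{alg:water}) keeps a record $(A,b,x)$, initially $(\emptyset,B,0)$. Its \emph{gain} is the number of users added to $A$ at acceptances, and $U(A,b,x)$ denotes its expected gain from a given record. Its options are to stop and to choose a pair $h=\pair vi$ with $v\notin A$ and $d_i\le b$. The score of such a pair is
\begin{equation}\label{eq:score}
J(h)=w(x_h)\Delta(v|A)+\E\,U\big(A\cup Y(v|A),\,b-d_i,\,x\big).
\end{equation}
It is sampled by simulating a cascade and then the policy itself. The recursion is well founded because $A$ grows.

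\begin{algorithm}[ht]
\caption{Water-Filling Policy: one round from $(A,b,x)$}\label{alg:water}
\begin{algorithmic}[1]
\LOOP
\STATE choose an option by rollout; halt if it is to stop, and otherwise call it $h=\pair vi$
\IF{$x_h=L$}
\STATE make no offer; draw a private sample $Y$ of $Y(v|A)$
\STATE start a new round from $(A\cup Y,b-d_i,x)$
\ELSE
\STATE let $j$ be the least index with $x_{vj}=x_{vi}$; make a partial offer at $\pair vj$
\IF{$v$ accepts}
\STATE observe $Y=Y(v|A)$ and start a new round from $(A\cup Y,b-d_i,x)$
\ENDIF
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The choice of $j$ keeps the counters ordered. An acceptance costs at most $d_j\le d_i$, so the policy is feasible. The counters of users in $A$ are never read again. A round has at most $\ell=nmL+1$ iterations.

Because of the private samples, $A$ need not be the true set of influenced users. The policy ignores this difference. It may even make an offer to an influenced user outside $A$, which is harmless and could be replaced by a private draw of her answer. It reads a real edge only when the tail of that edge enters $A$. Each set $Y$ therefore has the distribution of $Y(v|A)$, given everything the policy has used. The sets added at acceptances are disjoint and consist of influenced users. Consequently the policy influences at least $U(\emptyset,B,0)$ users in expectation.

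\subsubsection{Performance Analysis}
We compare the policy with a benchmark that is never rejected but must use each pair rarely.

\begin{definition}[Plan]
A plan for $(A,b)$ is a distribution over finitely many branches. A branch either stops, or selects a pair $\pair vi$ with $v\notin A$ and $d_i\le b$ and names a plan for $(A\cup Y,b-d_i)$ for every possible value $Y$ of $Y(v|A)$. To execute the plan, we draw a branch, draw $Y$ independently, and execute the named plan. We require that each pair $h$ be selected during the whole execution with probability at most $\lambda_h$.
\end{definition}

The definition is recursive, so the requirement also binds every continuation. Given counters $x$, which stay fixed during the execution, selecting $h=\pair vi$ when the current set is $A'$ earns $w(x_h)\Delta(v|A')$. Let $\Psi(A,b,x)$ be the supremum of the expected earnings over all plans for $(A,b)$.

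\begin{lemma}\label{lem:plan}
The function $\Psi$ has the following properties.
\begin{enumerate}
\item[(i)] $\Psi(\emptyset,B,0)\ge w(0)f(\pi^*)$.
\item[(ii)] If $\Psi(A,b,x)>0$, then some $h=\pair vi$ with $v\notin A$ and $d_i\le b$ satisfies
\[
\Psi(A,b,x)\le w(x_h)\Delta(v|A)+\E\,\Psi\big(A\cup Y(v|A),b-d_i,x\big).
\]
\item[(iii)] If $x'$ results from raising $x_{vj}$ by one, then
\[
\Psi(A,b,x)\le\Psi(A,b,x')+\frac{\lambda_{vj}}L\big(1-w(x_{vj})\big)\Delta(v|A).
\]
\end{enumerate}
\end{lemma}
\emph{Proof:} (i) Take $\pi^*$ as in Lemma~\ref{lem:asc}. At the start and after each cascade, let the branch be given by the next accepted pair, or let it stop if there is none. The policy pays $d_j$ to $v$ only if $t_v=d_j$. Suppose that $v$ has so far rejected exactly $d_1,\dots,d_k$. The conditional probability that $t_v=d_j$ is then zero for $j\le k$, and it is $\lambda_{vj}\prod_{k<i<j}(1-\lambda_{vi})\le\lambda_{vj}$ for $j>k$. So we obtain a plan, and it earns $w(0)f(\pi^*)$.

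(ii) A plan earns an average of what its branches earn, and the continuations of a branch are plans. So the pair that maximizes the right side bounds every plan.

(iii) Only the earnings of $\pair vj$ change. A plan selects this pair at most once, with probability at most $\lambda_{vj}$, and at a set $A'\supseteq A$. Its earnings thus fall by at most $\lambda_{vj}(w(x_{vj})-w(x_{vj}+1))\Delta(v|A)$. Now use \eqref{eq:w}. $\Box$

\begin{lemma}\label{lem:water}
If $\min\{n-|A|,\lfloor b/d_1\rfloor\}\le k$, then $U(A,b,x)\ge\Psi(A,b,x)-k\ell\zeta$.
\end{lemma}
\emph{Proof:} We use induction on $k$. For $k=0$ both functions vanish. For $k\ge1$ we apply Lemma~\ref{lem:round}, with the counters as the configuration and
\[
\Phi(x)=\Psi(A,b,x)-(k-1)\ell\zeta .
\]
Condition (R1) follows from Lemma~\ref{lem:plan}(ii), the induction hypothesis and \eqref{eq:score}.

Consider an option $h=\pair vi$. If $x_h=L$, it ends the round for sure, and the expected gain is $J(h)$ because $w(L)=0$. If $x_h<L$, an acceptance gains $\Delta(v|A)$ in expectation, of which the score counts only the fraction $w(x_h)=w(x_{vj})$. The bonus is therefore $\beta=(1-w(x_{vj}))\Delta(v|A)$. By Lemma~\ref{lem:partial}, $\eta\ge\lambda_{vj}/L$. So Lemma~\ref{lem:plan}(iii) gives (R2). $\Box$

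\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a randomized policy $\pi$ that never exceeds the budget, runs in time $(N/\eps)^{O(R/\eps)}$, where $R=d_m/d_1$, and satisfies
\[
f(\pi)\ge(1-1/e-\eps)f(\pi^*).
\]
\end{theorem}
\emph{Proof:} If $d_m\le\eps B$, use Lemma~\ref{lem:greedy}. Otherwise $k=\min\{n,\lfloor B/d_1\rfloor\}$ is less than $R/\eps$. Run Algorithm~\ref{alg:water} with $\zeta=\eps^2/(nk\ell)$. By Lemmas~\ref{lem:plan}(i) and \ref{lem:water}, together with \eqref{eq:low} and \eqref{eq:w},
\[
f(\pi)\ge w(0)f(\pi^*)-\eps^2/n\ge(1-1/e-2\eps)f(\pi^*).
\]
A round makes $(N/\eps)^{O(1)}$ recursive calls, and the recursion has depth at most $k$. This gives the running time. $\Box$

\medskip
The usual reduction from maximum coverage shows that the constant cannot be improved.

\begin{theorem}\label{thm:hard}
Fix any menu and any $\eps>0$. No polynomial-time policy has ratio $1-1/e+\eps$ on all instances with this menu, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
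\end{theorem}
\emph{Proof:} \citet{F98} showed that, given $k$ and a set system on a universe $\Omega$, it is NP-hard to distinguish the case that $k$ sets cover $\Omega$ from the case that any $k$ sets cover at most $(1-1/e+\eps/4)|\Omega|$ elements. Create a user with threshold $d_1$ for each set, and $\tau=\lceil2k/\eps\rceil$ users with threshold $\infty$ for each element. Join each set to the copies of its elements by edges that are always live, and let $B=kd_1$. In the first case $f(\pi^*)\ge\tau|\Omega|$. In the second case no run influences more than $(1-1/e+3\eps/4)\tau|\Omega|$ users. Averaging polynomially many simulated runs of the supposed policy separates the two cases. $\Box$

\subsection{Enhanced Rollout Policy}
When $R$ is unbounded, a good policy may need many cheap seeds as well as a few expensive ones. We can then no longer spend one level of recursion on each acceptance, so we group the seeds of small value into greedy blocks.

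\subsubsection{Policy Description}
For a cap $\theta>0$, define the \emph{density} of a state $s=(A,O)$ by
\[
\rho(s)=\max_{\pair vj\in O}\frac{\min\{\hat\Delta(v|A),\theta\}}{d_j},
\]
with $\rho(s)=0$ if $O$ is empty. It is nondecreasing in $s$. The \emph{block} $(c,\theta)$ repeatedly probes the pair that attains the current density, with ties broken in a fixed order. It ends when no pair is open, or when accepting that pair would bring the spending of the block above $c$. For a block started at $s$, let $s_c$ be the final state and $g_c$ the expected number of users added. A block with $c=0$ does nothing.

Let $\Lambda=24/\eps$ and $K=2^\Lambda$, and let $\Gamma$ be the least power of two that is at least $80(K+2)/\eps$. The policy considers the block sizes and caps
\[
\mathcal C=\{0\}\cup\{2^kd_1\le B:\ k\in\mathbb Z,\ k\ge-\Lambda\},\qquad
\Theta=\Big\{2^k:\ k\in\mathbb Z,\ \frac{\eps^2\Gamma^{-1/\eps}}{2n}\le2^k\le n\Big\}.
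\]
We require $n\zeta\le\min\Theta$.

We define policies $\pi_0,\pi_1,\dots$, and write $U_t(s,b)$ for the expected number of users that $\pi_t$ adds from $(s,b)$ under the transitions of the relaxed problem. Policy $\pi_0$ stops at once. Policy $\pi_{t+1}$ (Algorithm~\ref{alg:enh}) plays one round. Besides stopping, its options are the open pairs $h=\pair vi$ with $d_i\le b$ and the blocks $(c,\theta)\in\mathcal C\times\Theta$ with $c\le b$. Their scores are
\[
J(h)=\tfrac12\Delta(v|A)+\E\,U_t(s+v,b-d_i),\qquad J(c,\theta)=g_c+\E\,U_t(s_c,b-c).
\]

\begin{algorithm}[ht]
\caption{Enhanced Rollout Policy $\pi_{t+1}$ from $(s,b)$}\label{alg:enh}
\begin{algorithmic}[1]
\LOOP
\STATE choose an option by rollout; halt if it is to stop
\IF{it is a block $(c,\theta)$}
\STATE run the block, and switch to $\pi_t$ at $(s_c,b-c)$
\ELSE
\STATE call it $\pair vi$, and probe the lowest open pair $h'$ of $v$
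\STATE if $v$ accepts, switch to $\pi_t$ at $(s+v,b-d_i)$; otherwise set $s\leftarrow s-h'$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Only the lowest open pair of a user is ever probed, and the amount deducted from $b$ is at least the amount paid. So $\pi_t$, started at $(s_0,B)$, is a feasible real policy with $f(\pi_t)=U_t(s_0,B)$. A round has at most $\ell=nm+1$ iterations. A block has $\eta=1$ and no bonus. A pair has $\eta=\lambda_{h'}$ and bonus $\Delta(v|A)/2$.

\subsubsection{Performance Analysis}
Fix $\theta\in\Theta$, and put $\kappa=\Gamma\theta$ and $\delta=\kappa/10$. By the choice of $\Gamma$,
\begin{equation}\label{eq:scale}
(2K+4)\theta\le\eps\delta/4,\qquad\text{and in particular }\theta\le\delta .
\end{equation}
We use two instances of the relaxed problem:
\[
H=F_r\ \text{ for }r(y)=\min\{y,\theta\},\qquad
W=F_r\ \text{ for }r(y)=\max\big\{\min\{y,\theta\},\,y-\kappa\big\}.
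\]
Thus $H$ caps every reward at $\theta$, while $W$ may lift the cap by paying a toll $\kappa$. For $b\le B$ we have $W(s,b)\le M$. Also let
\[
Q(s,b)=\max_{\pair vj\in O,\ d_j\le b}\big[\Delta(v|A)+\E\,W(s+v,b-d_j)\big],
\]
with $Q(s,b)=-\infty$ if there is no such pair. We first bound the effect of removing part of the budget.

\begin{lemma}\label{lem:cut}
The function $Q$ is nondecreasing in $s$ and $b$. For all $c\ge0$,
\begin{align}
W(s,b)&\le H(s,c)+\theta+\max\big\{W(s,(b-c)^+),\ Q(s,b)-\kappa\big\},\label{eq:cutW}\\
H(s,b)&\le H(s,c)+\theta+H(s,(b-c)^+).\label{eq:cutH}
\end{align}
\end{lemma}
\emph{Proof:} Monotonicity in $b$ is clear. Let $s'=(A',O')\preceq s=(A,O)$ and $\pair vj\in O'$ with $d_j\le b$. On the same edge states, $Y'=Y(v|A')$ is contained in $Y=Y(v|A)$. Start from $s'+v$ and repeat the following step as long as possible. Expose all edges with tails in the current set, find a user $u$ outside this set whom $v$ reaches along exposed live edges avoiding $A$, and add the cascade of $u$. Every added user lies in $Y\setminus Y'$. The final set contains $A\cup Y$, so the final state is at most $s+v$. At each step the edges with tails outside the current set are still unexposed, so Lemma~\ref{lem:free}(i) applies. Summing over the steps gives
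\[
\E\,W(s'+v,b-d_j)\le\Delta(v|A)-\Delta(v|A')+\E\,W(s+v,b-d_j).
\]
Hence $Q(s',b)\le Q(s,b)$.

Now run an optimal strategy for $W(s,b)$. Call a success \emph{decisive} if its reward exceeds $\theta$ or if it brings the total spending above $c$. Whether a success would be decisive is known before the probe. A strategy for $H(s,c)$ can therefore copy the run and toss the coins of such probes privately, closing the pair after a failure and stopping after a success. So the expected reward before the first decisive success is at most $H(s,c)$.

Condition on the first decisive success. If its reward exceeds $\theta$, that reward includes the toll, and the expected reward from this success on is at most $Q(s,b)-\kappa$ by the monotonicity of $Q$. Otherwise less than $b-c$ remains afterwards, and the expected reward from this success on is at most $\theta+W(s,b-c)$. This proves \eqref{eq:cutW}. The proof of \eqref{eq:cutH} is the same, except that no reward exceeds $\theta$. $\Box$

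\begin{lemma}\label{lem:block}
For blocks with cap $\theta$ started at $s$:
\begin{enumerate}
\item[(i)] $H(s,c)\le c\rho(s)$;
\item[(ii)] $c\,\E\rho(s_c)\le g_c+2\theta$;
\item[(iii)] for every $C>0$, some $c\in\{C,C/2,\dots,C/2^{\Lambda-1}\}$ has $c\,\E\rho(s_c)\le2H(s,C)/\Lambda+3\theta$.
\end{enumerate}
\end{lemma}
\emph{Proof:} By \eqref{eq:est}, every capped reward is at most $\rho(s)$ times its cost, which gives (i).

Let $X_c$ be the sum of $\min\{\hat\Delta,\theta\}$ over the successful probes of the block. The block is a strategy for $H(s,c)$, it has at most $n$ successes, and $n\zeta\le\theta$. Hence $\E X_c\le\min\{g_c,H(s,c)\}+\theta$. The density never rises during a block, so each unit spent contributes at least $\rho(s_c)$ to $X_c$. If a pair is still open at the end, the unspent amount is less than the cost of the pair attaining $\rho(s_c)$. In any case the unspent amount times $\rho(s_c)$ is at most $\theta$. Therefore $c\rho(s_c)\le X_c+\theta$, and (ii) follows.

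On the same coins and edge states, the block of size $c/2$ is an initial part of the block of size $c$, and it spends at most $c/2$. The same reasoning gives $\frac c2\rho(s_c)\le X_c-X_{c/2}+\theta$. Summing over the $\Lambda$ sizes in (iii) yields
\[
\sum_c\tfrac c2\,\E\rho(s_c)\le H(s,C)+(\Lambda+1)\theta .
\]
The smallest term satisfies (iii). $\Box$

\medskip
We say that $\pi_t$ has \emph{guarantee} $(\gamma,\nu)$ if $U_t(s,b)\ge\gamma W(s,b)-\nu$ for all states $s$ and all $b\in[0,B]$. The next lemma shows that further layers improve any guarantee below $1/2-\eps$.

\begin{lemma}\label{lem:boost}
Suppose that $\pi_t$ has guarantee $(\gamma,\nu)$ with $0\le\gamma\le1/2$, and let $\nu_i=\nu+i\ell\zeta$.
\begin{enumerate}
\item[(i)] For every $i\ge0$, policy $\pi_{t+i}$ has guarantee $(\gamma,\nu_i)$.
\item[(ii)] If $\gamma\le1/2-\eps$, $\nu\ge4\delta$ and $\delta\le M$, then $\pi_{t+K+1}$ has guarantee $\big(\gamma+\frac{\eps\delta}{2M},\,\nu_{K+1}\big)$.
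\end{enumerate}
\end{lemma}
\emph{Proof:} We apply Lemma~\ref{lem:round} several times, with the state as the configuration. Each time, $\Phi$ is a nonnegative combination of values of $W$ and $H$ with total coefficient at most $1/2$, minus a nonnegative multiple of $\rho$, minus a constant. Such a function satisfies (R2), by Lemma~\ref{lem:free}(iii) and because closing a pair cannot raise $\rho$. So only (R1) needs to be checked.

For (i), use induction on $i$ with $\Phi=\gamma W-\nu_{i-1}$. The empty block has score $U_{t+i-1}\ge\Phi$.

For (ii) we distinguish three kinds of $(s,b)$. We call $(s,b)$ \emph{poor} if $W(s,b)\le4\delta$. Every $\Phi$ used below is then at most zero, so stopping gives (R1).

We call $(s,b)$ \emph{rich} if $Q(s,b)-\kappa\ge W(s,b)-4\delta$. Let $h=\pair vj$ attain $Q(s,b)$, and let $W'=\E\,W(s+v,b-d_j)$. Then $W'\le W(s,b)$ and $\Delta(v|A)\ge W(s,b)-W'+6\delta$. By (i), the score of $h$ in $\pi_{t+i}$ is at least
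\[
\tfrac12\Delta(v|A)+\gamma W'-\nu_{i-1}\ge\gamma W(s,b)+3\delta-\nu_{i-1}.
\]
This is at least the $\Phi$ used below for $\pi_{t+i}$, so (R1) holds again.

In the remaining case we call $(s,b)$ \emph{ordinary}. Suppose that $H(s,c)\le3\delta$. Then $H(s,c)+\theta+Q(s,b)-\kappa<W(s,b)$, so the first term of the maximum in \eqref{eq:cutW} must apply. Moreover $c<b$, since otherwise $W(s,b)\le4\delta$. Thus, for ordinary $(s,b)$,
\begin{equation}\label{eq:ord}
H(s,c)\le3\delta\quad\Longrightarrow\quad c<b\ \text{ and }\ W(s,b-c)\ge W(s,b)-H(s,c)-\theta .
\end{equation}

\emph{Step 1: a sequence of equal blocks.} Fix $c\in\mathcal C\setminus\{0\}$ and $C\ge c$, and let $C_i=\min\{ic,C\}$. We claim that for all $b\in[0,B]$, all $0\le i\le K$ and all $s$ with $H(s,C)\le3\delta$,
\begin{equation}\label{eq:claim}
U_{t+i}(s,b)\ge\gamma W(s,b)+\eps H(s,C_i)-\tfrac12c\rho(s)-2i\theta-\nu_i .
\end{equation}
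The condition on $s$ passes to all smaller states. For $i=0$ the claim follows from the guarantee of $\pi_t$. For $i\ge1$, let $\Phi$ be the right side of \eqref{eq:claim} with $\nu_{i-1}$ in place of $\nu_i$, and let $(s,b)$ be ordinary. By \eqref{eq:ord} the block $(c,\theta)$ is an option. Lemma~\ref{lem:free}(iv), inequalities \eqref{eq:ord} and \eqref{eq:cutH}, and Lemma~\ref{lem:block}(i) give
\begin{align*}
\E\,W(s_c,b-c)&\ge W(s,b)-\big(g_c+c\rho(s)+\theta\big),\\
\E\,H(s_c,C_{i-1})&\ge H(s,C_i)-\big(g_c+c\rho(s)+\theta\big).
\end{align*}
We insert these into \eqref{eq:claim} for $i-1$, and use $\gamma+\eps\le1/2$ and Lemma~\ref{lem:block}(ii). The score of the block is at least
\[
g_c+\gamma W(s,b)+\eps H(s,C_i)-\tfrac12\big(g_c+c\rho(s)+\theta\big)-\tfrac12(g_c+2\theta)-2(i-1)\theta-\nu_{i-1}.
\]
The terms in $g_c$ cancel, and what is left is at least $\Phi$. This proves \eqref{eq:claim}.

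\emph{Step 2: the first block.} The term $\frac12c\rho(s)$ in \eqref{eq:claim} may be large. One more block makes it small. Let $\gamma'=\gamma+\eps\delta/(2M)\le1/2$. For $\pi_{t+K+1}$ we take
\[
\Phi=\gamma'W(s,b)-\nu_K\le\gamma W(s,b)+\eps\delta/2-\nu_K .
\]
Let $(s,b)$ be ordinary. Let $C$ be the largest number of the form $2^kd_1$, $k\in\mathbb Z$, with $H(s,C)\le3\delta$. It exists because $H(s,d_1/2)=0$ and, by \eqref{eq:ord}, all such numbers are less than $b$. By \eqref{eq:cutH},
\[
3\delta<H(s,2C)\le2H(s,C)+\theta .
\]
So $H(s,C)>\delta$, and in particular $C\ge d_1$. Take $c$ from Lemma~\ref{lem:block}(iii). Then $c\in\mathcal C$, $C_K=C$, and
\[
a:=c\,\E\rho(s_c)\le\eps\delta/4+3\theta .
\]
Lemmas~\ref{lem:free}(iv) and \ref{lem:block}(i) give $H(s,c)\le g_c+\E H(s_c,c)\le g_c+a$. Using Lemma~\ref{lem:free}(iv) again, with \eqref{eq:ord}, we obtain
\[
\E\,W(s_c,b-c)\ge W(s,b)-2g_c-a-\theta,\qquad \E\,H(s_c,C)\ge\delta-g_c .
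\]
By \eqref{eq:claim} for $i=K$, the score of the block $(c,\theta)$ is at least
\begin{align*}
&\gamma W(s,b)+\eps\delta+(1-2\gamma-\eps)g_c-(\gamma+\tfrac12)a-(2K+\gamma)\theta-\nu_K\\
&\qquad\ge\gamma W(s,b)+\tfrac34\eps\delta-(2K+4)\theta-\nu_K .
\end{align*}
By \eqref{eq:scale} this is at least $\Phi$. Lemma~\ref{lem:round} now gives (ii). $\Box$

\begin{theorem}\label{thm:half}
For every $\eps\in(0,1)$ there is a randomized policy $\pi$ that, for arbitrary menus, never exceeds the budget, runs in time $N^{2^{O(1/\eps^2)}}$, and satisfies
\[
f(\pi)\ge(1/2-\eps)f(\pi^*).
\]
\end{theorem}
\emph{Proof:} We first find a cap for which $W$ is close to $M$. Let $\theta_0$ be the power of two in $(\eps M/2,\eps M]$, and let $\theta_i=\theta_0\Gamma^{-i}$ for $1\le i\le1/\eps$. By \eqref{eq:low}, each $\theta_i$ lies in $\Theta$. Let $r_i$ be the reward function of $W$ for the cap $\theta_i$, whose toll is $\theta_{i-1}$. The loss $y-r_i(y)$ is zero if $y\le\theta_i$, and it is at most $\min\{y,\theta_{i-1}\}$ otherwise. If $i_0$ is the first index with $\theta_{i_0}<y$, then
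\[
\sum_i\big(y-r_i(y)\big)\le y+\theta_{i_0}+\theta_{i_0+1}+\dots\le3y .
\]
If there is no such index, the sum is zero. We apply this to every success of a strategy that attains $M$. For some $i$, that strategy loses at most $3\eps M$ in expectation. With $\theta=\theta_i$ we therefore have
\[
W(s_0,B)\ge(1-3\eps)M,\qquad \eps\Gamma^{-1/\eps}M/20\le\delta\le\eps M/10 .
\]
The policy need not know this cap, since all caps in $\Theta$ are among its options.

Policy $\pi_0$ has guarantee $(0,4\delta)$. While $\gamma\le1/2-\eps$, Lemma~\ref{lem:boost}(ii) raises $\gamma$ by at least $\eps^2\Gamma^{-1/\eps}/40$ every $K+1$ layers, and it keeps $\gamma\le1/2$. After that, Lemma~\ref{lem:boost}(i) preserves $\gamma$. Let
\[
T=20(K+1)\Gamma^{1/\eps}/\eps^2=2^{O(1/\eps^2)},\qquad
\zeta=\min\Big\{\frac{\min\Theta}n,\ \frac{\eps^2}{nT\ell}\Big\}.
\]
Then $\pi_T$ has guarantee $(1/2-\eps,\,4\delta+\eps^2/n)$. Together with \eqref{eq:low} and $M\ge f(\pi^*)$, this gives
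\[
f(\pi_T)\ge(1/2-\eps)(1-3\eps)M-2\eps M\ge(1/2-5\eps)M ,
\]
and so $f(\pi_T)\ge(1/2-O(\eps))f(\pi^*)$. Each round makes $(N/\zeta)^{O(1)}$ recursive calls and the depth is $T$, which gives the running time. $\Box$

\end{document}
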